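# The Sorting Number Of Hypercubes, Meshes And Other Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorting number $st(G)$, introduced by Banerjee and Richards, is the least depth of a sorting network whose stages are matchings of $G$, each edge carrying a comparator or an unconditional swap. We determine it, up to absolute constant factors, for all hypercubes, all Hamming graphs and all meshes with equal sides. We obtain the following results.

1. The $n$-vertex hypercube has sorting number $\Theta(\log n\log\log n/\log\log\log n)$. The best published upper bound was $2^{O(\sqrt{\log\log n})}\log n$, and the published superlogarithmic lower bound is for shuffle-unshuffle networks.
2. The $k$-dimensional mesh of side $m$ has a sorting network of depth proportional to its diameter exactly when $m=\Omega(\log k)$.
3. The sorting number of a Cartesian product of $k\ge2$ connected graphs is at most $O(\log k)$ times the sum of their sorting numbers. This factor cannot be replaced by $o(\log k/\log\log k)$.

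The networks are obtained by the probabilistic method, and the constants are large.

## 1 Sorting Via Matchings On Product Graphs

Place a pebble on each vertex of a connected graph $G$. In one step we may choose a matching and exchange the pebbles along its edges. The *routing number* $rt(G)$ is the number of steps needed for the hardest permutation. Alon, Chung and Graham [3] proved that it is at most additive under Cartesian products, up to a factor of 2.

Banerjee and Richards [4] defined the analogous parameter for oblivious sorting and proved
$$st(G_1\times G_2)\le st(G_1)st(G_2)+st(G_1)+st(G_2).$$
They observed that this is much worse than the routing bound, and weak for the hypercube. Here we ask how the sorting number really behaves under products.

**Definition 1 (Sorting Number).** A *network* on $G$ is a sequence of matchings, called *stages*. Each matched edge is either a swap or a comparator, which sends the smaller pebble to a specified end. The network *sorts* if every input ends up arranged in one fixed order of the vertices. The least number of stages of a sorting network on $G$ is $st(G)$.

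Let $G^k$ denote the $k$-th Cartesian power of $G$. Thus $K_m^k$ is a Hamming graph, $Q_k=K_2^k$ is the hypercube and $P_m^k$ is the mesh of side $m$. Logarithms are to base 2. Put
$$\Psi(k,m)=1+\frac{\log k}{\log\log (2km)}.$$

**Theorem 1.** For all $m\ge2$ and $k\ge1$,
$$st(K_m^k)=\Theta\big(k\log m\cdot\Psi(k,m)\big).$$
In particular, $st(Q_k)=\Theta(k\log k/\log\log k)$ as $k\to\infty$.

**Theorem 2.** For all $m\ge2$ and $k\ge1$,
$$st(P_m^k)=\Theta\big(km+k\log m\cdot\Psi(k,m)\big).$$

**Theorem 3.** For all connected graphs $G_1,\dots,G_k$,
$$st(G_1\times\dots\times G_k)=O\Big(\log(2k)\sum_i st(G_i)\Big).$$
For each fixed connected $G$ with at least two vertices, $st(G^k)=\Theta_G(k\log k/\log\log k)$ as $k\to\infty$.

### 1.1 Introduction And Prior Results

The AKS network [2] gives $st(K_m)=\Theta(\log m)$. For the hypercube, Batcher's bound $O(k^2)$ [6] was improved to $2^{O(\sqrt{\log k})}k$ by Plaxton [13]; see also Leighton and Plaxton [11].

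The tables in [4,5] list a lower bound of $\Omega(k\log k/\log\log k)$ for $Q_k$. This is a theorem of Plaxton and Suel [14] about *shuffle-unshuffle* networks. In such a network each stage uses a single dimension, and consecutive stages use cyclically adjacent dimensions. The theorem therefore does not bound $st(Q_k)$. We prove the same bound for arbitrary matchings, and we use arbitrary matchings to attain it.

Meshes can be sorted in $O(km)$ steps when $m$ is large in terms of $k$ [9,15]. Fernández and Efe [8] sort on general powers $G^k$ in time quadratic in $k$. Banerjee, Richards and Shinkar [5] showed that
$$st(G_1\times G_2)=O\big((rt(G_1\times G_2)+st(G_2))\log|G_1|\big).$$

Several of our ingredients have earlier sources.

- The lower bound starts from the idea in [14] of refining an input gradually and shifting parts of it by offsets. The random cuts are of the kind used in [10].
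- The upper bound uses the discovery in [11] that a short tournament nearly sorts a random input, and the strategy of [11,13] of correcting an approximate sort. Our splitters are weighted relatives of Paterson's separators [12].
- Hamming codes were used for hypercube embeddings in [1].

The main new steps are Lemma 4, which forces comparisons at many distance scales, and Lemma 7, which lets us recurse without losing a constant factor in depth at each level.

### 1.2 Some Tools

We use the 0-1 principle and the following facts.

**(F1)** [5] For an $n$-vertex graph, $st(G)\ge\max(rt(G),\log n)$.

**(F2)** [3] Every permutation of $A_1\times\dots\times A_r$ is a product of $2r-1$ permutations that change only coordinate $1,\dots,r,\dots,1$, respectively. Hence $rt(G_1\times\dots\times G_r)\le2\sum_i rt(G_i)$. Also $rt(K_m)\le2$ and $rt(P_m)=O(m)$.

**(F3)** [2,7] For all $n\ge N\ge2$, $n$ items can be sorted obliviously by $O(\log n/\log N)$ layers, each of which sorts disjoint sets of at most $N$ items.

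We also use a *labelling trick*. Give each pebble a fixed label, and run a network on the pairs (label, value) in lexicographic order. The label on each vertex at each time does not depend on the values. So a comparator receiving two different labels can be replaced by a swap or deleted, and the run becomes an ordinary network. In particular, any disjoint subsets of $V(G)$ can be sorted in place simultaneously in $st(G)+rt(G)\le2st(G)$ stages.

The next lemma is a variant of Corollary 5.1 of [5].

**Lemma 1.** Suppose that disjoint sets of size $N\ge2$ cover at least $\alpha n$ of the $n$ vertices of $G$. Suppose that a network of depth $t$ sorts each set in place and returns all other pebbles to their places. Then
$$st(G)=O\big(\alpha^{-1}(t+rt(G))\log n/\log N\big).$$

*Proof.* Pack the sets of one layer of (F3) greedily into at most $3n/N$ bins of capacity $N$. Treat the bins in $O(1/\alpha)$ batches. Route each batch into the given sets, sort it using the labelling trick, and route it back. ∎

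## 2 Sorting Number Of Hamming Graphs: A Lower Bound

Fix a sorting network of depth $T$ on $K_m^k$. We build a random input whose values are long words, ordered lexicographically, and charge each comparator to the first symbol in which its two values differ. Certain symbols will be charged again each time pebbles from a larger neighbourhood are mixed.

Put $n=m^k$, $\ell=\log n$ and $L=\lceil\log(2km)\rceil$. We may assume that $k$ is large and $k\ge L^{100}$, since otherwise $\Psi=O(1)$ and (F1) suffices. We may also assume $T\le\ell L$. All $o(\cdot)$ terms refer to $k\to\infty$, uniformly in $m$. Define
$$\beta=\lceil\log L\rceil,\qquad \Lambda=\Big\lfloor\frac{\ell}{20\beta}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log k}{6\log L}\Big\rfloor,$$
$$a_j=L^{3j},\qquad r_j=100a_j,\qquad \kappa_j=2Lr_j.$$
For $1\le j\le J$ we have $\kappa_j\le200L\sqrt k\le\Lambda$.

### 2.1 The Input

A labelling may give equal labels to several pebbles, which then form a *class*. When a network runs on a labelling, the labels on the vertices do not depend on how ties are broken.

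**Lemma 2.** Every labelling $f$ determines *stamps* $t(u)\in\{1,\dots,T+1\}$ and a pairing into *partners* of the pebbles with $t(u)\le T$, such that the following hold for all inputs refining the lexicographic order of $(f,t)$.

1. Before stage $t(u)$, pebble $u$ follows a fixed path and is compared with no pebble having the same $(f,t)$.
2. If $t(u)\le T$, then $u$ and its partner have the same $(f,t)$ and are compared at stage $t(u)$.
3. Each class of $f$ has at most one pebble with stamp $T+1$.

*Proof.* Run the network with every stamp provisionally equal to $T+1$. Whenever two pebbles of the same class, both with stamp $T+1$, meet at a comparator, make them partners and stamp both with the current stage. Decide all comparisons by the current pairs (label, stamp), breaking ties arbitrarily.

A stamp given later exceeds all stamps given so far, so it contradicts no earlier decision. We therefore have a legitimate run on the final $(f,t)$, in which $u$ meets no tie before stage $t(u)$. This proves 1 and 2.

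If a class had several pebbles with stamp $T+1$, two of them would have consecutive ranks and would never be compared. Exchanging their values would change no path, so the network would fail on one of the two inputs. ∎

A *cut of scale $j$* is a random function $\xi:V\to\{0,1\}$ formed as follows. Select each coordinate independently with probability $1/r_j$. Apply an independent uniformly random Boolean function to each selected coordinate, and add the results modulo 2. For vertices $x,y$ at distance $D$,
$$\Pr[\xi(x)\ne\xi(y)]=\tfrac12\big(1-(1-1/r_j)^D\big).\tag{1}$$
This is at most $D/(2r_j)$, and it is at least $0.3$ when $D\ge r_j$.

A *field* is a random function
$$h=\sum_{j=1}^J\ \sum_{b=0}^{\beta-1}2^b\sum_{i=1}^{N_{jb}}\xi_{jbi}.$$
Here $\xi_{jbi}$ is a cut of scale $j$, $\Pr[N_{jb}=i]=2^{-i-1}$ for $i\ge0$, and all choices are independent. The field takes values in $\{0,\dots,H\}$, where $H=\sum_{j,b}2^bN_{jb}$ and $\mathbb E(H+1)\le L^2$.

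If $\xi$ is a fresh cut of scale $j$, then $h+2^b\xi$ has the law of $h$ conditioned on $N_{jb}\ge1$. Hence, for every nonnegative function $\Phi$,
$$\mathbb E\,\Phi(h+2^b\xi)\le2\,\mathbb E\,\Phi(h).\tag{2}$$

Let $f_0$ be constant. For $\lambda=0,\dots,2\Lambda$, let $t_\lambda$ be the stamps of $f_\lambda$, and let $p_\lambda(u)$ be the position of $u$ just before stage $t_\lambda(u)$. Choose a fresh field $h_\lambda$ and fresh independent fair bits $\epsilon_\lambda(u)$, and put
$$f_{\lambda+1}(u)=\big(f_\lambda(u),\ t_\lambda(u),\ h_\lambda(p_\lambda(u)),\ \epsilon_\lambda(u)\big).$$
The *actual input* is $f_{2\Lambda+1}$, with ties broken in a fixed way. By Lemma 2, $t_\lambda(u)$ is nondecreasing in $\lambda$.

A *$\lambda$-group* is a class of $(f_\lambda,t_\lambda)$. Its *age* at a stage is the number of that stage minus its stamp. Let $C_{\lambda j}$ be the set of comparators that receive two pebbles of one $\lambda$-group whose age lies in $[a_j,a_{j+1})$. This set is determined by $f_\lambda$.

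Let $X_{\lambda j}$ count the comparators in $C_{\lambda j}$ that, on the actual input, receive different $h_\lambda$-symbols. The two words at a comparator determine $\lambda$, and the age then determines $j$. Therefore
$$\sum_{\lambda,j}X_{\lambda j}\le nT/2.\tag{3}$$

### 2.2 Counting Comparisons

Let $\lambda<\Lambda$ and $j\le J$. Partners $u,v$ for $f_{\lambda+\kappa_j}$ lie in one $\lambda$-group and have the same $h_\lambda$-symbol. Call them a *good pair* if
$$t_{\lambda+\kappa_j}(u)-t_\lambda(u)<a_{j+1}\quad\text{and}\quad \operatorname{dist}(p_\lambda(u),p_\lambda(v))\ge r_j .$$
Such a pair meets at an age of at least $(r_j-1)/2\ge a_j$, so it meets at a comparator in $C_{\lambda j}$. Let $P_{\lambda j}$ be the number of good pairs.

**Lemma 3.** For each $j$, $\ \sum_{\lambda<\Lambda}\mathbb E P_{\lambda j}\ge(1/2-o(1))n\Lambda$.

*Proof.* A pebble $u$ can fail to be in a good pair in three ways.

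*It has no partner.* By Lemma 2, the number of such pebbles is at most the number of classes of $f_{2\Lambda}$. The stamps in a label are nondecreasing and $T/\Lambda=O(L\beta)$, so there are at most $\binom{T+2\Lambda}{2\Lambda}\le L^{4\Lambda}$ choices for them. The expected number of classes is therefore at most $L^{4\Lambda}(2L^2)^{2\Lambda}\le L^{9\Lambda}\le\sqrt n$.

*It meets its partner too late.* By monotonicity, $\sum_{\lambda<\Lambda}(t_{\lambda+\kappa_j}(u)-t_\lambda(u))\le\kappa_jT$. So this happens for at most $\kappa_jT/a_{j+1}\le200\ell/L=o(\Lambda)$ values of $\lambda$.

*Its partner starts too close.* Given $f_\lambda$, the pebbles of a $\lambda$-group have fixed, distinct positions $p_\lambda$. At most $(km)^{r_j}\le2^{Lr_j}$ of these are within distance $r_j$ of $p_\lambda(u)$. The partner agrees with $u$ in the $\kappa_j$ bits $\epsilon_\lambda,\dots,\epsilon_{\lambda+\kappa_j-1}$. So this failure has probability at most $2^{Lr_j-\kappa_j}=o(1)$. ∎

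**Lemma 4.** $8\,\mathbb E X_{\lambda j}\ge\beta\,(0.3\,\mathbb EP_{\lambda j}-0.01n)$.

*Proof.* Fix the actual input and fix $\Delta=2^b$ with $0\le b<\beta$. Take a fresh cut $\xi$ of scale $j$ and put $h'=h_\lambda+\Delta\xi$. Run the network on the two labellings
$$(f_\lambda,\,t_\lambda,\,h_\lambda\circ p_\lambda)\qquad\text{and}\qquad(f_\lambda,\,t_\lambda,\,h'\circ p_\lambda).$$
On every vertex the two runs always agree in the first two entries. For a comparator $c$ inside a $\lambda$-group, let $D(c)$ and $D'(c)$ be the absolute differences of the last symbols it receives in the two runs. Put $\omega(c)=D'(c)$ if $D'(c)\le\Delta$, and $\omega(c)=0$ otherwise.

Follow a pebble $u$ along its path on the actual input. Let $\delta_u$ be the last symbol at its current vertex in the second run, minus the one in the first run. At age 0 we have $\delta_u=\Delta\xi(p_\lambda(u))$. Only comparators inside the group of $u$ can change $\delta_u$.

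Suppose that such a comparator $c$ receives $u<v$, with symbols $y_u\le y_v$ in the first run. If $y_u+\delta_u\le y_v+\delta_v$, nothing changes. Otherwise $D'(c)\le\delta_u-\delta_v$, and the new values are $\delta_u-D'(c)$ and $\delta_v+D'(c)$. These lie between the old values and have the same sum. Hence every $\delta_u$ stays in $[0,\Delta]$ and changes by at most $\omega(c)$ at $c$. Moreover, if $y_u=y_v$, then $|\delta_u-\delta_v|=\omega(c)$ on arrival at $c$.

Let $\delta_u^*$ be the value of $\delta_u$ just before the stage of age $a_j$, for those groups that reach this age. Good pairs are disjoint, and each meets in $C_{\lambda j}$ with equal symbols. Each comparator is visited by two pebbles. Therefore
$$\sum_{\text{good }\{u,v\}}|\delta_u^*-\delta_v^*|\le2\sum_{c\in C_{\lambda j}}\omega(c).\tag{4}$$

To bound the left side from below, consider the sum over one group of $|\delta_u-\Delta\xi(x_u)|$, where $x_u$ is the current position of $u$. It vanishes at age 0. By convexity, an edge on which $\xi$ is constant does not increase it. Any other edge increases the term of each of its pebbles by at most $\Delta$.

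The paths of the pebbles are independent of $\xi$. So by (1), the expected sum at age $a_j$ is at most $\Delta/200$ per pebble. At that age we also have $\Pr[\xi(x_u)\neq\xi(p_\lambda(u))]\le1/200$. Thus
$$\mathbb E_\xi\sum_u|\delta_u^*-\Delta\xi(p_\lambda(u))|\le0.01\,n\Delta .$$
The starting positions of a good pair are separated by $\xi$ with probability at least $0.3$. So (4) gives
$$2\,\mathbb E_\xi\sum_{c\in C_{\lambda j}}\omega(c)/\Delta\ \ge\ 0.3P_{\lambda j}-0.01n .$$

The sum on the left is a function of $f_\lambda$ and $h'$ alone, and $h'$ is independent of $f_\lambda$. Taking expectations and applying (2), we get
$$4\,\mathbb E\sum_{c\in C_{\lambda j}}\frac{D(c)}{2^b}\,\mathbf 1[D(c)\le2^b]\ \ge\ 0.3\,\mathbb EP_{\lambda j}-0.01n .$$
Now sum over the $\beta$ values of $b$. The total weight of a comparator is zero if $D(c)=0$, and at most 2 otherwise. ∎

Combining (3) with Lemmas 3 and 4 gives $4nT\ge(0.14-o(1))\,n\beta\Lambda J$. Hence $T=\Omega(\ell\log k/\log L)$, which is the lower bound of Theorem 1.

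## 3 An Upper Bound

We first describe the network in a small instruction set, which Section 4 implements on each graph.

Fix integers $d\ge w\ge30$, $1\le q\le w$ and $1\le d_0\le d$. There are $2^d$ wires with $d$-bit addresses. A *$b$-block* consists of $2^b$ wires whose addresses agree outside the lowest $b$ bits. To *sort along* some bits is to sort each set of wires whose addresses agree outside those bits. The address is cut into consecutive *segments*, all but the last having at least 10 bits.

For $w\le b\le d$ we have the following instructions.

- $\mathsf{Permute}(b)$ applies one fixed permutation in every $b$-block. Its cost is $\rho(b)=\lceil b/q\rceil$ if $b\le d_0$, and $\rho(b)=b$ otherwise.
- $\mathsf{Sweep}(b)$ sorts along each segment in turn, lowest first, using only the lowest $b$ bits. Its cost is $b$.
- $\mathsf{Sort}(b)$, allowed only for $b\le10^5w$, sorts every $b$-block. Its cost is $b$.

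A *program* is a sequence of instructions. A program on $2^a$ wires runs in all $a$-blocks at no extra cost.

**Theorem 4.** There is a sorting program of cost $O(d\Gamma)$, where
$$\Gamma=1+\frac{\log(d/w)}{\log(2q)}+\log\frac d{d_0}.$$
The names and parameters $b$ of its instructions do not depend on the segments.

From now on all inputs are 0-1 vectors. Let $\mu(x)$ be the smaller of the number of zeros and the number of ones in $x$. Programs preserve $\mu$ and never increase the Hamming distance between two vectors. Changing one entry changes $\mu$ by at most 1. If $x$ is cut into parts $x_i$, then $\sum\mu(x_i)\le\mu(x)$. When an output is cut into consecutive parts of equal size, we call the parts *bags*.

Two sorted lists of known lengths that fill a $b$-block can be *merged* at cost $O(b)$, by Batcher's method. Reverse the second list, so that the ones form a cyclic interval. Write such a vector in the rows of a rectangle and sort the columns. The result has zero rows, then at most one mixed row, then rows of ones, and the ones of the mixed row again form a cyclic interval. So a sweep between two suitable permutations finishes the merge.

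### 3.1 Cleaning An Input With Long Runs

For a probability $p$, write $\|p\|=\min(p,1-p)$.

**Lemma 5.** Apply $\mathsf{Sweep}(b)$ to $2^b$ independent bits of mean $p$. Output $u$ has mean $F_u(p)$, where $F_u$ is increasing. There are positive weights $c_u$, independent of $p$, of average at most $2^{-(b-9)/4}$, such that
$$2^{-b}\sum_u\|F_u(p)\|/c_u\le\|p\|.$$

*Proof.* First consider one sorter with an even number $r$ of inputs, and put $c_i=2/\sqrt{\min(i,r+1-i)}$. By symmetry assume $p\le1/2$. Let $X$ be the number of ones and let $x_0=\lfloor rp\rfloor$. The $i$-th largest output has mean $F_i(p)=\Pr[X\ge i]$, and
$$\|F_i(p)\|\le\Pr[\min(X,x_0)<i\le\max(X,x_0)].$$
Both $\mathbb E(X-x_0)^2$ and $\mathbb E(X+x_0)$ are at most $2rp$. By Cauchy–Schwarz,
$$\sum_i\sqrt i\,\|F_i(p)\|\le\mathbb E\big[|X-x_0|\sqrt{X+x_0}\,\big]\le2rp .$$
This gives the required inequality for one sorter. The average weight is at most $\sqrt{32/r}$, which is at most $r^{-1/4}$ when $r\ge2^{10}$. For a last piece of fewer than 10 bits, use weights 1 and the concavity of $\|\cdot\|$.

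The inputs of each sorter in a sweep are independent and identically distributed. So we may compose the functions and multiply the weights. ∎

**Lemma 6.** Let $g\ge w$, $12g\le a\le\min(d,2^g)$ and $\theta=2^{-g}$. There is a program $\mathsf{Clean}(g)$ on $2^a$ wires, of cost $O(g+\rho(a))$, with the following property. Its output has $2^{9g}$ bags, of which a fixed fraction of at most $\theta$ are *exceptional*. For every input $z$ that is constant on $12g$-blocks, there is a sorted vector $z^*$, constant on bags, that differs from the output in at most $3\theta\mu(z)$ places outside the exceptional bags.

*Proof.* The program applies a permutation, to be chosen below, and then $\mathsf{Sweep}(9g)$. A final permutation collects output $u$ of every $9g$-block into bag $u$.

Call $u$ exceptional if $c_u>\theta$. The weights have average at most $\theta^2$, so at most a fraction $\theta$ of the bags are exceptional. If $z$ has density $p$, let $z^*$ be 1 on bag $u$ exactly when $F_u(p)\ge1/2$. The sets $\{p:F_u(p)\ge1/2\}$ are nested, so one order of the bags makes every $z^*$ sorted.

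Call the $12g$-blocks *runs*, and let $R=2^{12g}$ be their length. For the moment, let every wire copy the value of an independent uniformly random run, instead of applying the first permutation. Fix $z$ with $\mu(z)=tR$, and let $Y$ count the disagreements with $z^*$ outside the exceptional bags. If $t=0$, then $Y=0$. Otherwise Lemma 5 gives $\mathbb EY\le\theta tR$. Since $Y$ is a sum of independent terms in $[0,2^{9g}]$, the Chernoff bound gives
$$\Pr[Y>2\theta tR]\le\exp(-2^{2g}t/3)\le e^{-2at}.$$
There are at most $2\cdot2^{at}$ such vectors $z$. Also, each run is chosen between $(1-\theta)R$ and $(1+\theta)R$ times, except with probability at most $2\exp(-\theta^2R/3)\le2e^{-2a}$. By a union bound, some assignment of runs avoids all these bad events.

Now reassign wires from runs chosen too often to runs chosen too rarely, until each run is chosen exactly $R$ times. The new assignment is realized by a permutation. Each run gains or loses at most $\theta R$ wires. A wire changes its value only if it enters or leaves one of the $t$ minority runs. So the input to the sweep, and hence its output, changes in at most $\theta tR$ places. ∎

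### 3.2 Splitters

**Definition 2 (Splitter).** An *$(a,b,g)$-splitter* is a program on $2^a$ wires whose output is cut into $2^b$ bags $B$. The bags carry positive weights $c_B$ of average at most $2^{-g}$, and every input $x$ and its output $y$ satisfy
$$\sum_B\mu(y_B)/c_B\le\mu(x).$$
We call $g$ the *gain*. The splitter is *standard* if $a=24g$ and $g\le b\le12g$.

Splitters compose without loss. Run an $(a-b,b',g')$-splitter in each bag of an $(a,b,g)$-splitter, and multiply the weights. The result is an $(a,b+b',g+g')$-splitter. The next lemma widens a splitter while using only one layer of copies of it.

**Lemma 7.** Suppose there is a standard splitter of gain $g\ge w$ and cost $C$. For $24g\le a\le\min(d,2^g)$, there is an $(a,10g,g-5)$-splitter of cost $C+O(g+\rho(a))$.

*Proof.* Put $\theta=2^{-g}$. List the given bags by increasing weight, and cut the list into $2^g$ equal parts. Let $\bar c_i$ be the largest weight in part $i$. It is at most the average weight in part $i+1$, so $\sum_{i<2^g}\bar c_i\le1$.

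The new program has three phases.

1. Run the given splitter in every $24g$-block.
2. Collect the bags of part $i$ from all blocks into one $(a-g)$-block, called *zone $i$*, keeping each bag intact.
3. Run $\mathsf{Clean}(g)$ in every zone.

This produces $2^{10g}$ new bags, indexed by a zone $i$ and a bag $u$ of the cleaner.

Let $v_i$ be the content of zone $i$ after phase 2. Obtain $z_i$ by rounding each old bag in $v_i$ to its majority value, and let $e_i$ be the distance between $v_i$ and $z_i$. Adding the splitter inequalities over all blocks gives $\sum_i e_i/\bar c_i\le\mu(x)$. We also have
$$\mu(z_i)\le\mu(v_i)+e_i\le2\mu(v_i),\qquad \sum_i\mu(v_i)\le\mu(x).$$
Old bags have length at least $2^{12g}$, so Lemma 6 applies to $z_i$. The cleaner's outputs on $v_i$ and $z_i$ differ in at most $e_i$ places. Therefore
$$\sum_{u\text{ not exceptional}}\mu(y_{i,u})\le e_i+6\theta\mu(v_i).$$

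Give bag $(i,u)$ weight $3\max(\bar c_i,6\theta)$ if $i<2^g$ and $u$ is not exceptional, and weight 3 otherwise. Bags of the first kind contribute at most $2\mu(x)/3$ to the splitter inequality. The others contribute at most $\mu(x)/3$. The average weight is at most $3(\theta+6\theta)+3\cdot2\theta<2^5\theta$. ∎

**Lemma 8.** If $w\le\gamma\le d/72$, there is a standard splitter with gain in $[\gamma,3\gamma]$ and cost $O(\gamma\Gamma)$.

*Proof.* Begin with $\mathsf{Sort}(24w)$, cut into $M=4^w$ bags with weights $c_i=1/\min(i,M+1-i)$. At most one bag is not constant. If this is bag $i$, then the input has at least $i\mu(y_i)$ zeros and at least $(M+1-i)\mu(y_i)$ ones. The average weight is at most $4w/4^w\le2^{-w}$. So this is a standard splitter of gain $w$ and cost $24w$.

Next, take a standard splitter of gain $g\ge w$ and cost $C$, and an integer $3\le\nu\le g$. Put $g'=\nu(g-5)$, and suppose $24g'\le d$. Since $g\ge30$,
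$$g'\ge2g,\qquad g'\le10\nu g\le12g',\qquad 24g'\le2^g .$$
Compose $\nu$ splitters from Lemma 7, with $a=24g',\ 24g'-10g,\ \dots$. All these values are at least $12g'\ge24g$. The result is a standard splitter of gain $g'$, and its cost $C'$ satisfies
$$\frac{C'}{g'}\le\frac g{g-5}\left(\frac Cg+O\Big(1+\frac{\rho(24g')}g\Big)\right).\tag{5}$$

Let $\gamma_1=\min(\gamma,d_0/72)$. While $g<\gamma_1$, repeat this step with
$$\nu=\max\big(3,\ \min(q,\lceil\gamma_1/(g-5)\rceil)\big).$$
Then $g'\le3\gamma_1$, so $24g'\le d_0$ and $\rho(24g')=O(g)$. Every step but the last multiplies the gain by at least $\frac56\max(3,q)$. Hence there are $O(1+\log(d/w)/\log(2q))$ such steps.

After that, use $\nu=3$ while $g<\gamma$. This takes $O(1+\log(d/d_0))$ steps, and again $\rho(24g')=O(g)$.

The gain never exceeds $3\gamma$. It at least doubles at each step, so the product of the factors $g/(g-5)$ is bounded. Thus (5) gives $C/g=O(\Gamma)$ at the end. ∎

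### 3.3 From Splitters To Sorting

**Lemma 9.** Let $s\ge w$ and $216s\le a\le\min(d,2^s)$. There are two programs on $2^a$ wires, each of cost $O(a\Gamma)$, with these properties.

1. The output of $\mathsf{Near}(s)$ is always at distance less than $2^{a-s+2}$ from a sorted vector.
2. If a value occurs $t<2^{a-216s}$ times in the input of $\mathsf{Filter}(s)$, then it occurs at most $2^{-s}t$ times outside the last $(a-s)$-block of the output.

*Proof.* Lemma 8 with $\gamma=3s$, followed by Lemma 7, gives an $(a,b,2s)$-splitter with $s\le b\le90s$. Move the fraction $2^{-s}$ of the bags with the largest weights to the end. Every other bag has weight at most $2^{-s}$, so these other bags satisfy $\sum\mu(y_B)\le2^{-s}\mu(x)$. This program is $\mathsf{Filter}(s)$: the rare value in statement 2 is in the minority in every bag.

On any input, the output of the filter is within distance $2^{a-s}$ of a vector that is constant on bags. The bags are longer than $2^{12s}$. So after $\mathsf{Clean}(s)$, the distance from a sorted vector is at most $(1+\frac32+1)2^{a-s}$. This gives $\mathsf{Near}(s)$. ∎

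*Proof of Theorem 4.* We sort $a$-blocks recursively, starting from $a=d$. If $a\le10^5w$, use $\mathsf{Sort}(a)$. Otherwise put $s=\lfloor a/10^5\rfloor\ge w$ and $a'=a-s+17$. Then $a\le2^s$, $a/s<2^{17}$ and $w\le a'\le a-s/3$.

*Phase 1.* Run $\mathsf{Near}(218s)$. The output differs from a sorted vector in fewer than $2^{a-217s}$ places. That vector is constant on all $(a-s)$-blocks except at most one. In each block where it is constant, call the opposite value *wrong*.

*Phase 2.* For $i=1,2,\dots$, as long as $a-is>216s$, run $\mathsf{Filter}(s)$ in every $(a-is)$-block and mark the last fraction $2^{-s}$ of its wires.

Consider an $(a-s)$-block other than the exceptional one. By induction, before round $i$ each of its unmarked $(a-is)$-blocks has fewer than $2^{a-is-216s}$ wrong values. When the loop stops, this bound is at most 1. Hence the unmarked wires, read in order, now hold zeros, then at most $2^{a-s}$ arbitrary values, then ones. At most $(a/s)2^{a-s}\le2^{a'}$ wires are marked. Mark more, so that exactly $2^{a'}$ are.

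*Phase 3.* Move the marked wires to the last $a'$-block, keeping the others in order. Sort all $a'$-blocks recursively, in parallel.

*Phase 4.* The arbitrary values lay in at most two adjacent $a'$-blocks. So the even-numbered unmarked blocks now form one sorted list, and the odd-numbered ones form another. The marked block is a third. Merge it with the shorter of the first two lists; together they fill half of the wires. The same instructions leave the other half sorted. Finally merge the two halves.

The cost satisfies $S(a)\le S(a')+O(a\Gamma)$, and $a-a'=\Omega(a)$. Therefore $S(d)=O(d\Gamma)$. ∎

## 4 Sorting Number Of Product Graphs

### 4.1 The Hypercube

Use segments of 10 bits and let $w=q\ge30$. Separately, group the address bits into *digits*. A *digit step* is a set of disjoint comparators and swaps, all of which join addresses differing only in one and the same digit. The instructions translate as follows.

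- If the lowest $b$ bits meet $r$ digits, then $\mathsf{Permute}(b)$ takes $O(r)$ digit steps, by (F2).
- $\mathsf{Sweep}(b)$ takes $O(b)$ digit steps, using Batcher's sort on each segment.
- If the lowest $b$ bits lie in $q$-bit digits, then $\mathsf{Sort}(b)$ takes $O(b)$ digit steps. Indeed, only $O(1)$ digits are involved, so each AKS layer can be routed and executed in $O(1)$ steps.

With $q$-bit digits, a digit step is a single stage on $K_{2^q}^k$. Theorem 4 with $d=d_0=qk$ therefore gives
$$st(K_{2^q}^k)=O\big(qk\,(1+\log k/\log q)\big)\qquad(q\ge30).\tag{6}$$

The hypercube can imitate such large digits. Let $D=2^q$, and index the coordinates of $Q_{D-1}$ by the nonzero elements of $\mathbb F_2^q$. Let $e_i$ be the unit vectors, with $e_0=0$. The *syndrome* of a vertex $x$ is $\sum_i x_i\,i$. A vertex of syndrome $i$ is uniquely $c+e_i$, where $c$ is a *codeword*, that is, a vertex of syndrome 0.

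**Lemma 10.** Take any matching on $\mathbb F_2^q$ whose edges $ij$ carry comparators or swaps. These operations can be applied to the pairs $(c+e_i,\,c+e_j)$, for all codewords $c$, in $O(1)$ stages on $Q_{D-1}$.

*Proof.* For each edge $ij$ we choose an element $l$ and use the walks
$$c+e_i,\quad c+e_i+e_l,\quad c+e_l,\quad c+e_j+e_l,\quad c+e_j .$$
Their inner vertices use the syndromes $i+l$, $l$ and $j+l$. Choose the elements $l$ greedily, avoiding syndromes that have already been used five or more times. There are fewer than $3D/10$ such syndromes, and they exclude fewer than $D$ values of $l$. In the end each syndrome is used at most seven times, so each vertex lies on at most eight walks.

We can therefore colour the walks with 36 colours so that walks of one colour are vertex-disjoint. Each walk contains a path of length at most 4 between its ends. Move one end pebble next to the other, perform the operation, and undo the moves. This takes at most seven stages per colour. ∎

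For large $d$, put $q=\lfloor\sqrt{\log d}\rfloor$. In $Q_d$, choose $\lfloor d/2^{q+1}\rfloor$ disjoint groups of $2^q-1$ coordinates. The address of a vertex lists, from the lowest bits upwards:

1. the syndromes of the groups, as $q$-bit digits, making $d_0\ge d/2^{q+2}$ bits;
2. the remaining coordinates, as one-bit digits, bringing the total to $d_1\ge d/2$ bits;
3. a name for its tuple of codewords, in $d-d_1$ bits.

An instruction with $b\le d_1$ uses digit steps that are the same in all $d_1$-blocks. Fixing the coordinates outside a group fixes all the other digits. So in each resulting subcube, a step on that group's digit applies one matching for all codewords. By Lemma 10 it takes $O(1)$ stages. A step on a one-bit digit takes one stage.

For an instruction with $b>d_1$, route each pebble to the vertex whose coordinates are its address. Execute the instruction with one-bit digits, and route back. This takes $O(d)=O(b)$ stages.

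So every instruction runs in depth at most a constant times its cost. Here $\Gamma=O(\log d/\log q+q)$, and Theorem 4 gives
$$st(Q_d)=O(d\log d/\log\log d).\tag{7}$$

*Remark.* With $q=1$, $w=30$, $d_0=d$ and ordinary addresses, every instruction can be executed by moving between adjacent dimensions. This gives shuffle-unshuffle sorting networks of depth $O(\log n\log\log n)$, which improves on [11,13] in their own model.

### 4.2 Hamming Graphs And Meshes

**Lemma 11.** Suppose that disjoint copies of a connected graph $H$, with $|H|\ge2$, cover at least a fraction $\alpha$ of the vertices of a connected graph $G$. With $k'=\lceil\alpha k/2\rceil$,
$$st(G^k)=O_\alpha\Big(\frac{\log|G|}{\log|H|}\big(st(H^{k'})+k\cdot rt(G)\big)\Big).$$

*Proof.* Cut $G$ into the copies of $H$ and single vertices. This cuts $G^k$ into powers $H^j$ with $j\le k$. For a random vertex, the mean of $j$ is at least $\alpha k$. Hence at least a fraction $\alpha/2$ of the vertices have $j\ge k'$. These vertices are covered by disjoint copies of $H^{k'}$. Apply Lemma 1 and (F2). ∎

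*Proof of Theorem 1.* The lower bound was proved in Section 2. If $m\le\max(k,2^{30})$, then $\Psi(k,m)=\Theta(\Psi(k,2))$, and we use Lemma 11 with $H=K_2$ and (7). Otherwise put $q=\lfloor\log m\rfloor$. Then $\log q=\Theta(\log\log(2km))$, and we use Lemma 11 with $H=K_{2^q}$ and (6). In both cases $\alpha=1/2$. ∎

*Proof of Theorem 2.* The mesh has diameter $k(m-1)$ and is a spanning subgraph of $K_m^k$. This gives the lower bound. For the upper bound, apply Lemma 11 with $H=P_{\lceil\sqrt m\rceil}$, and then again with $H=K_2$, both times with $\alpha=1/2$. By (7),
$$st(P_m^k)=O\Big(km+\log m\,\big(k\sqrt m+k\Psi(k,2)\big)\Big).$$
If $m\le k$, then $\Psi(k,2)=O(\Psi(k,m))$. If $m>k$, the whole expression is $O(km)$. ∎

For $m\le k$, the bound of Theorem 2 is $O(km)$ exactly when $m/\log m=\Omega(\Psi(k,2))$, that is, when $m=\Omega(\log k)$. For $m>k$ it is always $O(km)$. This is the threshold stated in the abstract.

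### 4.3 Arbitrary Factors

*Proof of Theorem 3.* For a fixed $G$, the lower bound holds because $G^k$ is a spanning subgraph of $K_{|G|}^k$. The upper bound follows from Lemma 11 with $H=K_2$, together with (7).

Now let $G=G_1\times\dots\times G_k$, $\ell=\log|G|$ and $S=\sum_i st(G_i)$. We may assume that $\ell$ is large and that no factor is a single vertex.

*Choosing the factors.* Multiply factors with fewer than $2^{60}$ vertices together, two at a time, until at most one such factor remains. The new factors have bounded size, so $S$ grows by at most a constant factor. Put $\sigma=S/\ell$.

Set aside the remaining small factor, every factor with $\log|G_i|<\ell/(4k)$, and every factor with $st(G_i)>4\sigma\log|G_i|$. The others satisfy $\sum\log|G_i|\ge\ell/2-60$. Number them by increasing size, and put $q_i=\lfloor\frac12\log|G_i|\rfloor$. Then
$$q_i\ge30,\qquad q_i=\Omega(\ell/k),\qquad st(G_i)=O(\sigma q_i),\qquad Q:=\sum_i q_i=\Theta(\ell).$$
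Let $i_0$ be the last index with $q_{i_0}>\sum_{i<i_0}q_i$. Put $w=q_{i_0}$ and $d=\max(w,\lfloor Q/2\rfloor)$.

*Choosing the addresses.* Cut each retained $G_i$ into sets of size $2^{q_i}$ and fewer than $2^{q_i}$ singletons. Cut the other factors into singletons. A *cell* is a product of parts, and factor $i$ is *present* in it if its part is not a singleton.

For the cell of a random vertex, let $Z_i=0$ if factor $i$ is present and $Z_i=q_i$ otherwise. These variables are independent and $\mathbb E\,2^{Z_i}\le2$. Hence $\Pr[\sum_{i\le j}Z_i>3j]\le4^{-j}$. Call a cell *good* if $\sum_{i\le j}Z_i\le\frac12\sum_{i\le j}q_i$ for every $j$. At least two thirds of the vertices lie in good cells.

Factor $i_0$ is present in every good cell. Address a good cell with one $q_i$-bit segment for each present factor, placing $i_0$ lowest and the others in order.

*Executing the instructions.* For $w\le b\le d$, take the shortest prefix of the factors with $\sum q_i\ge\min(2b,Q)$. It contains $i_0$ and accounts for the lowest $b$ bits of every good cell. By the choice of $i_0$, it has $\sum q_i\le4b$.

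Each of $\mathsf{Permute}(b)$ and $\mathsf{Sweep}(b)$ needs at most two passes through this prefix, in an order common to all cells; for $\mathsf{Permute}$ we use (F2). At factor $i$ we permute or sort disjoint subsets in each copy of $G_i$. By the labelling trick this takes at most $2st(G_i)$ stages. So both instructions run in all good cells at once in $O(\sigma b)$ stages.

The same is true of $\mathsf{Sort}(b)$. By the proof of Lemma 1 with $N=2^w$, it needs $O(1)$ permutations of $b$-blocks and $O(1)$ sorts in the copies of $G_{i_0}$.

Apply Theorem 4 with $q=1$ and $d_0=d$, so that $\Gamma=O(\log(2k))$. Different cells have different segments, but their programs have the same instruction names and parameters, so they can run together. This sorts all $d$-blocks of all good cells in $O(\sigma d\Gamma)=O(S\log(2k))$ stages. Since $d=\Omega(\ell)$ and $rt(G)\le2S$, Lemma 1 completes the proof. ∎

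For arbitrary factors, the worst ratio between $st(G_1\times\dots\times G_k)$ and $\sum_i st(G_i)$ thus lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$. Its exact order is open, and so is an explicit construction achieving (7).
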